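\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal Estimation of Class Prior Probabilities from Unlabeled Data
with Many Small Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Matloff found the asymptotic variance with which a class prior probability
can be estimated from labeled and unlabeled data, under a classification
model of fixed dimension. We extend his theorem to models having a separate
parameter for each of many small strata. The parameters may then outnumber
the observations, and the classification function need not be consistently
estimable. We derive the variance formula that replaces his, construct an
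asymptotically normal estimator that attains it, and prove that no estimator
has smaller local minimax risk. His formula is the special case without
stratum effects. For purely discrete features, the results hold with no
condition on the number of feature values or their probabilities.
\end{abstract}

\section{Introduction}
\label{intro}

Class labels often cost much more than features. Suppose that we observe
features $X$ on $n$ independent items, but the indicator $Y$ of a given class
on only $r$ of them, and that we want the prior probability $q=EY$. Matloff
\cite{matloff} fits a model $P(Y=1|X)=g(X,\theta)$ to the labeled items and
averages the fitted values over all items. His main theorem gives the
asymptotic variance
\begin{equation}
\label{old}
\frac1n\Var(g)+\frac1r B_0^TA_0^{-1}B_0,\qquad
A_0=E\frac{\dot g\dot g^T}{g(1-g)},\quad B_0=E\dot g .
\end{equation}
Here a dot denotes differentiation in $\theta$, whose dimension is fixed.

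Later work has relaxed the assumptions considerably. Least squares adjustment
in growing dimension is treated in \cite{zbc}. Prediction-powered and
cross-fitted estimators \cite{ppi,zb,zc} allow general prediction methods.
They attain the nonparametric efficiency bound when the classification
function is estimated consistently \cite{kim,xu}. Bias corrections for other
smooth functionals now reach dimensions of order $r^{2/3}$, up to logarithms
\cite{lin}, and in some problems $o(r/\log^2r)$ \cite{chang}.

These efficiency results leave out a common situation. Take the patent
application discussed in \cite{matloff}, where the class is public funding.
The owner of a patent should be a strong predictor of its funding. But if
most owners appear only a few times, the model has about as many parameters
as there are labels, and the owner effects cannot be estimated consistently.

Less is known in such situations. Robins and Ritov \cite{rr} showed that the
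usual efficiency bound cannot be attained uniformly over unrestricted
regression functions. Mou, Wainwright and Bartlett \cite{mou} gave local lower
bounds, without sharp constants. Rates of convergence for treatment effects
with many categories are studied in \cite{zeng}. The limit law of a particular
estimator, with Gaussian features of dimension proportional to the sample
size, is found in \cite{jiang}. To our knowledge, the smallest attainable
variance for our problem has not been determined, even for a single
categorical feature. We determine it here.

Our notation is as follows. Write $X=(K,U)$, where the discrete variable $K$
is the name of a stratum and the vector $U$ holds the other features. Names
are arbitrary real numbers. The model is
\begin{equation}
\label{model}
P(Y=1\mid K=k,U=u)=g(u,\theta,\alpha_k),
\end{equation}
with a shared finite-dimensional parameter $\theta$ and unknown, nonrandom
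effects $\alpha_k\in\mathcal A$. Stratum $k$ has probability $p_k$, and the
law of $U$ in it is $\mu_k$. These too are unknown. The law $P$ of $(X,Y)$
may change with $n$, while $g$, $\mathcal A$ and $\theta$ stay fixed. We
assume $r/n\to\gamma\in(0,1)$.

The main idea is to treat a whole stratum as one observation. Each stratum
supplies an unbiased estimate of its own class total. There are many such
estimates, and the best choice depends on how often each pattern of labels
occurs across strata. Those frequencies can be learned although the
$\alpha_k$ cannot.

Several ingredients are classical. Locally best unbiased estimation is due to
Barankin \cite{barankin}, and optimal augmentation of weighted estimators to
\cite{rrz}. Removing fixed effects by projection is Bonhomme's functional
differencing \cite{bonhomme}. Learning from pattern frequencies follows
Robbins \cite{robbins}; see \cite{bk} for adaptation to nonrandom nuisance
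parameters, and \cite{schick} for the sample splitting. The closest precedent
for our lower bound is Zhang's information bound for sums of latent variables
\cite{zhang}. We combine his idea with the integration by parts behind the
van Trees inequality \cite{gill}.

Section \ref{frame} defines the new variance formula, and Section \ref{asy}
shows that it is attained. Section \ref{lower} proves that it cannot be
improved. Section \ref{discrete} removes the regularity conditions for
discrete features and gives closed forms. Section \ref{dsc} discusses what
remains open.

\section{Basic Framework for Stratified Models}
\label{frame}

In a \emph{Poisson sample of mean $\ell$}, the number of items is
Poisson$(\ell)$ and each is labeled independently with probability $\gamma$.
The strata are then independent. We use such samples as a device; the theorems
concern the actual sample, with $r$ and $n$ fixed.

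The \emph{record} of a stratum with $s$ items is $(u,o)$, where
$u=(u_1,\dots,u_s)$ lists the features and $o\in\{1,0,*\}^s$ lists the labels,
$*$ meaning unlabeled. Let $R_i$ indicate that item $i$ is labeled, let
$L=\sum_iR_i$, and let $T$ be the number of ones in $o$. Given $u$, the
pattern $o$ has probability $f_{\theta,\alpha}(o|u)$, a product of factors
$\gamma g$, $\gamma(1-g)$ and $1-\gamma$.

Stratum $k$ has size $S_k$ and record $D_k$. Functions of records are taken to
be zero on the empty record. For $\ell=n$, put
\[
\av F=\frac1n\sum_kEF(D_k)=\int F\,dM .
\]
This defines a measure $M$, of mass at most 1, on nonempty records. Under $M$
the conditional law of $o$ given $u$ is
\[
m(o|u)=\sum_k\omega(k|u)f_{\theta,\alpha_k}(o|u),
\]
where $\omega(k|u)$ is the conditional probability that the record came from
stratum $k$. It does not involve $\theta$.

Call $\rho(u,o)$ a \emph{rule} at $\theta$ if
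\begin{equation}
\label{rule}
\sum_o\rho(u,o)f_{\theta,\alpha}(o|u)=\sum_{i=1}^sg(u_i,\theta,\alpha)
\quad\text{for all $u$ and all $\alpha\in\mathcal A$.}
\end{equation}
An example is the Horvitz--Thompson rule $\phi_0=T/\gamma$. For fixed $u$,
call a vector in $\mathbb R^{3^s}$ \emph{null} if it makes the left side of
(\ref{rule}) zero for all $\alpha$. Let $H=H_\theta(u)$ be the Euclidean
projection onto the null vectors.

For a positive weight vector $w$, put $W=\operatorname{diag}(w)$ and
\begin{equation}
\label{formulas}
G=(HWH+I-H)^{-1}H,\qquad
\phi_{\theta,w}=\phi_0-GW\phi_0,\qquad
e_{\theta,w}=-G\dot Hw .
\end{equation}
The matrix $GW$ projects onto the null vectors in the inner product with
weights $w$. Hence $\phi_{\theta,w}$ is the rule that minimizes
$\sum_ow(o)\rho(u,o)^2$. The function $e_{\theta,w}$ has one component for
each coordinate of $\theta$, and each component is null.

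Write $\phi$ and $e$ for these functions at the true $\theta$ and $w=m$. When
they are differentiated, $w$ is held fixed. Define
\[
v=\frac1n\sum_kE\Var\{\phi(D_k)\mid u\},\qquad
A=\av{ee^T},\qquad B=\av{\dot\phi}.
\]
The formula that replaces (\ref{old}) is
\begin{equation}
\label{new}
V=\frac1n\Var(g)+\frac1nB^TA^{-1}B+\frac vn .
\end{equation}
If there is no shared parameter, all terms and conditions involving it are
omitted.

Let $\mathcal N(\epsilon)$ consist of the laws $P'$ in model (\ref{model})
with $|\theta'-\theta|\le\epsilon$ and $\max_knp'_k\le2\Lambda$ that are,
after renaming strata, within total variation distance $\epsilon$ of $P$.
Here $\Lambda$ is the constant in (A2) below. A sequence
$P'\in\mathcal N(\epsilon_n)$ with $\epsilon_n\to0$ is called \emph{nearby}.
Its class prior is $q'$. The letter $C$ denotes constants that may change from
line to line. We assume the following.

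\begin{itemize}
\item[(A1)] $\mathcal A$ is a compact metric space, and $\theta$ ranges over a
bounded open convex set. The functions $g$ and $\dot g$ are continuous in
$\alpha$. The first two $\theta$-derivatives of $g$ are bounded, and the first
three of $H$ are bounded by $C^s$.
\item[(A2)] $\max_knp_k\le\Lambda$, and all $\mu_k$ lie in a fixed set that is
compact in total variation.
\item[(A3)] $m(o|u)\ge c^s$ for every value of $\theta$, with a known $c>0$.
This holds if $g$ has known bounds away from 0 and 1.
\item[(A4)] The eigenvalues of $A$ are bounded away from zero. There is a
preliminary estimator, computed from a random half of the strata of a Poisson
sample of mean $\ell\sim n$, with $\hat\theta-\theta'=O_p(n^{-1/2})$ under
every nearby sequence.
\end{itemize}

To recover Matloff's setting, let $\mathcal A$ be a single point and assign
items at random to $n$ strata. The null vectors are then those with mean zero.
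So $\phi=\sum_ig(u_i,\theta)$, and $e$ is the ordinary score of the labels.
Thus $v=0$, $A=\gamma A_0$ and $B=B_0$, and (\ref{new}) becomes (\ref{old})
with $\gamma n$ in place of $r$.

The main new example is logistic regression with a many-level factor,
\begin{equation}
\label{logit}
g(u,\theta,\alpha)=\frac1{1+e^{-\alpha-\theta^Tu}},
\end{equation}
with bounded $U$ and a nondegenerate compact interval $\mathcal A$. Up to a
scalar, the vector $f_{\theta,\alpha}(\cdot|u)$ is a polynomial of degree $s$
in $e^\alpha$. Its $s+1$ coefficient vectors therefore span the range of
$I-H$. On the fully labeled patterns they have disjoint supports, with nonzero
entries at least $C^{-s}$. Their Gram matrix thus has an inverse bounded by
$C^s$, which gives (A1). Condition (A4) holds if the eigenvalues of
$\sum_knp_k^2\Cov(U|K=k)$ are bounded away from zero. Indeed, the concave
conditional log-likelihood \cite{andersen} then has information of order $n$
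and supplies $\hat\theta$. Its score is null, so $nA$ is at least that
information.

\section{Asymptotic Distribution and Confidence Intervals}
\label{asy}

Put $b=A^{-1}B$, $\psi_{\theta,w}=\phi_{\theta,w}+b^Te_{\theta,w}$ and
$\psi=\phi+b^Te$. For a rule $\rho$, let
\[
\sigma^2(\rho)=\frac1n\sum_k\Var\{\rho(D_k)-qS_k\}.
\]
Given $u$, the mean of $T(T-1)/\gamma^2$ is $\sum_{i\ne j}g_ig_j$, where $g_i$
is the class probability of item $i$. Conditioning on $u$ therefore gives
\begin{equation}
\label{sig}
\sigma^2(\rho)=\Var(g)+\frac1n\sum_kE\Var\{\rho(D_k)|u\}
=\av{\rho^2-T(T-1)/\gamma^2}-q^2 .
\end{equation}

\begin{lemma}
\label{alg}
We have $\av{\dot\psi}=0$ and $\sigma^2(\psi)=nV$. For almost every $u$, the
function
\[
\chi=\psi-qs-b^T\dot m/m
\]
is orthogonal, with weights $m$, to all null vectors. If $|\rho|\le C^s$ and
$\rho$ is a rule at every $\theta$, then $\av{(\rho-\psi)\psi}=0$.
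\end{lemma}

\begin{proof}
Differentiating $Hm=0$ gives $e=G\dot m$. So $e$ is the weighted projection of
$\dot m/m$ onto the null vectors. Each of $\phi$, $e-\dot m/m$ and the
constant vector is orthogonal to the null vectors, and hence so is $\chi$.
Also $\av{\phi e}=0$, so (\ref{sig}) gives
$\sigma^2(\psi)=\sigma^2(\phi)+b^TAb=nV$.

If $z_\theta$ is null at every $\theta$, differentiating
$\sum_oz_\theta f_{\theta,\alpha}=0$ yields $\av{\dot z}=-\av{z\,\dot m/m}$.
Taking the components of $e$ gives $\av{\dot e}=-A$, and so
$\av{\dot\psi}=B-Ab=0$. Taking $z=\rho-\psi$ gives
$\av{z\psi}=b^T\av{z\,\dot m/m}=b^T\av{\dot\psi}=0$.
\end{proof}

We now construct the estimator. Let
$\ell=\min\{r/\gamma,(n-r)/(1-\gamma)\}-n^{3/4}$. Draw independent Poisson
numbers with means $\gamma\ell$ and $(1-\gamma)\ell$, keep that many labeled
and unlabeled items, and shuffle them. Enough items are available with
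probability tending to 1. We may therefore treat the $N$ items kept as a
Poisson sample of mean $\ell\sim n$.

Divide the strata into two halves by tossing a fair coin for each. From each
half compute $\hat\theta$, and a histogram estimate $\hat m$ as follows. Take
nested partitions of the space of $U$, with at most $\log n$ cells, that
generate its Borel sets as $n\to\infty$. Let $\hat m(o|u)$ be the relative
frequency of $o$ among records with the same size and list of cells as $u$,
truncated to $[c^s,1]$. Throughout, $0/0=0$.

Let $\hat\phi_k$, $\hat e_k$ and $\hat B_k$ be the values at $D_k$ of
$\phi_{\theta,w}$, $e_{\theta,w}$ and $\dot\phi_{\theta,w}$, using
$(\hat\theta,\hat m)$ from the half not containing $k$. Put
$\hat A=N^{-1}\sum_k\hat e_k\hat e_k^T$, $\hat B=N^{-1}\sum_k\hat B_k$ and
$\hat\psi_k=\hat\phi_k+\hat B^T\hat A^{-1}\hat e_k$. Our estimates are
\begin{equation}
\label{est}
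\hat q=\frac1N\sum_k\hat\psi_k,\qquad
n\hat V=\frac1N\sum_k\Bigl\{\hat\psi_k^2-\frac{T_k(T_k-1)}{\gamma^2}\Bigr\}
-\hat q^2 .
\end{equation}

\begin{lemma}
\label{cont}
\begin{itemize}
\item[(a)] For every $C$, $\av{C^s}=O(1)$. Replacing $P$ by a nearby sequence,
and the Poisson mean by any $\ell\sim n$, changes $\av F$ by $o(1)$, uniformly
over $|F|\le C^s$.
\item[(b)] Every subsequence has a further subsequence along which $M$
converges in total variation to a measure $M_\infty$, and
$\av{C^s(|m-m_\infty|+|\dot m-\dot m_\infty|)}\to0$ for some functions
$m_\infty,\dot m_\infty$ and every $C$.
\item[(c)] Under every nearby sequence, $\av{C^s|\hat m-m|}\to0$ in
probability.
\end{itemize}
Here $|\cdot|$ is the norm of the vector indexed by $o$.
\end{lemma}

\begin{proof}
(a) If $S$ is Poisson$(\lambda)$, then
$E[C^S;S>0]\le C\lambda e^{C\lambda}$. Summing over strata gives the first
claim. It also shows that large values of $s$ contribute uniformly little, so
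below we may fix $s$. The distance between two Poisson processes in total
variation is at most a constant times that between their intensities. Hence
$M$ changes by at most $C(\|P'-P\|+|\ell/n-1|)$.

(b) The measures $\mu^{\otimes s}(du)f_{\theta,\alpha}(o|u)$ form a compact
set as $\mu$ and $\alpha$ range over their compact sets. The part of $M$ on
records of size $s$ lies in the closed convex hull of this set and zero, which
is also compact. The same is true with $\dot f$ in place of $f$. A diagonal
argument gives convergence of $M$ and $(\dot m/m)M$. Their densities with
respect to the marginal of $u$ are $m$ and $\dot m$. These are bounded for
fixed $s$, so they converge in mean.

(c) Work along a subsequence as in (b). Records of size $s$ fall into at most
$(3\log n)^s$ cells. Compare the cell counts in one half, multiplied by $2/n$,
with the masses under $M_\infty$. By (a) and independence of the strata, the
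sum of the absolute differences has mean at most
$C\{(3\log n)^s/n\}^{1/2}+o(1)$. So the relative frequencies are close in
$L^1(M_\infty)$ to the cell averages of $m_\infty$. These averages converge to
$m_\infty$ by martingale convergence. By (A3), truncation does not increase
the error.
\end{proof}

\begin{theorem}
\label{upper}
Assume (A1)--(A4) and $\liminf nV>0$. Under $P$, and under every nearby
sequence,
\[
\frac{\hat q-q'}{\sqrt V}\to N(0,1)\ \text{in distribution},\qquad
\frac{\hat V}V\to1\ \text{in probability}.
\]
\end{theorem}

\begin{proof}
For $c^s\le w\le1$, the inverse in (\ref{formulas}) has norm at most $c^{-s}$.
So $\phi_{\theta,w}$, $e_{\theta,w}$ and their first $\theta$-derivatives are
bounded and Lipschitz in $(\theta,w)$, with constants $C^s$. Any function
$F_{\theta,w}$ with these two properties satisfies
\begin{equation}
\label{lln}
\frac1n\sum_{k\in\text{one half}}F_{\hat\theta,\hat m}(D_k)
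=\tfrac12\av{F_{\theta,m}}+o_p(1),
\end{equation}
and likewise with $\theta'$ in place of $\hat\theta$. To see this, first
replace the subscripts by $(\theta,m)$, conditioning on the coins and the
other half and using Lemma \ref{cont}(c) and Markov's inequality. Then apply
Chebyshev's inequality and Lemma \ref{cont}(a). In particular, $\hat A-A$ and
$\hat B-B$ tend to zero in probability.

Within each half, Taylor's theorem gives
\[
\sum_k\psi_{\hat\theta,\hat m}(D_k)=\sum_k\psi_{\theta',\hat m}(D_k)
+(\hat\theta-\theta')^T\sum_k\dot\psi_{\theta',\hat m}(D_k)+O_p(1).
\]
The middle term is $o_p(\sqrt n)$, by (\ref{lln}) and $\av{\dot\psi}=0$. The
difference $\psi_{\theta',\hat m}-\psi_{\theta',m}$ is null at $\theta'$.
Given the coins and the other half, its sum therefore has mean zero, and its
variance is $o_p(n)$ by Lemma \ref{cont}.

The same expansion shows that $\sum_k\hat e_k=O_p(\sqrt n)$, so estimating $b$
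costs only $o_p(\sqrt n)$. We conclude that
\[
N(\hat q-q')=\sum_k\{\psi_{\theta',m}(D_k)-q'S_k\}+o_p(\sqrt n).
\]
The summands are independent, their means add to zero, and their fourth
moments add to $O(n)$. By the last expression in (\ref{sig}) and Lemmas
\ref{alg} and \ref{cont}(a), their variances add to $n^2V+o(n)$. Since
$N/n\to1$, Lyapunov's theorem gives the normal limit. Consistency of $\hat V$
follows from (\ref{lln}) and (\ref{sig}).
\end{proof}

Thus $\hat q\pm1.96\,\hat V^{1/2}$ is an asymptotic 95\% confidence interval.
Matloff's comparison with the labeled sample proportion also extends, and it
now covers the prediction-powered rules
\begin{equation}
\label{ppi}
\rho=\sum_{i=1}^s\Bigl\{\tilde g_i+\frac{R_i}\gamma(Y_i-\tilde g_i)\Bigr\}.
\end{equation}
Here $\tilde g_i\in[0,1]$ may be any function of $u$ and of the entries of $o$
other than the $i$th.

\begin{corollary}
Every rule (\ref{ppi}) has $\sigma^2(\rho)=nV+\av{(\rho-\psi)^2}$. In
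particular, $V\le q(1-q)/(\gamma n)$.
\end{corollary}

\begin{proof}
The function (\ref{ppi}) is a rule at every $\theta$, so Lemma \ref{alg} and
(\ref{sig}) apply. The choice $\tilde g_i=q$ has
$\sigma^2(\rho)=q(1-q)/\gamma$.
\end{proof}

\section{Assessing the Room for Further Improvement}
\label{lower}

We next show that $V$ is a lower bound for all estimators, biased or not. The
first step is to reproduce $\chi$ by adding and removing a few strata.

\begin{lemma}
\label{dense}
Take a subsequence as in Lemma \ref{cont}(b), along which $b$ and $q$ also
converge. For each $\delta>0$ there are finitely many numbers $c_j$, effects
$\alpha^{(j)}\in\mathcal A$ and measurable functions $a_j$ with values in
$[0,1]$, none depending on $n$, such that
\[
\tilde\chi(u,o)=\sum_jc_j\,\frac{f_{\theta,\alpha^{(j)}}(o|u)}{m(o|u)}
\prod_{i=1}^sa_j(u_i)
\]
satisfies $\limsup\av{(\tilde\chi-\chi)^2}\le\delta^2$.
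\end{lemma}

\begin{proof}
By Lemma \ref{cont}, it suffices to prove this with $M$, $m$, $\dot m$, $b$
and $q$ replaced by their limits. The limit of $\chi$ is still orthogonal to
the null vectors. All functions involved are bounded by $C^s$ and are
symmetric under reordering of the items.

Let a symmetric $z\in L^2(M_\infty)$ be orthogonal to every function
$f_{\theta,\alpha}\,m_\infty^{-1}\prod_ia(u_i)$. Put
$\zeta_\alpha(u)=\sum_oz(u,o)f_{\theta,\alpha}(o|u)$. This function is
integrable and symmetric, and
\[
\int\zeta_\alpha(u)\prod_ia(u_i)\,dM_\infty=0\quad\text{for all }a.
\]
Take $a=x_11_{E_1}+\dots+x_s1_{E_s}$ with small $x_i\ge0$. The coefficient of
$x_1\cdots x_s$ is $s!$ times the integral of $\zeta_\alpha$ over
$E_1\times\dots\times E_s$. Hence $\zeta_\alpha=0$ almost everywhere.

Using a countable dense set of $\alpha$, we find that $z(u,\cdot)$ is null for
almost every $u$. So $z$ is orthogonal to $\chi$, which therefore lies in the
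required closed linear span.
\end{proof}

\begin{theorem}
\label{minimax}
Assume (A1)--(A4). For every $\epsilon>0$ there is $\kappa<\infty$ such that,
for all large $n$, every estimator $\tilde q$ satisfies
\[
\sup_{P'\in\mathcal N(\epsilon)}E_{P'}\min\{n(\tilde q-q')^2,\kappa\}
\ \ge\ nV-\epsilon .
\]
\end{theorem}

The estimator here may be designed with knowledge of $P$. By Theorem
\ref{upper}, the corresponding supremum for $\hat q$ is at most $nV+o(1)$, for
each $\kappa$, as $n\to\infty$ and then $\epsilon\to0$. So $V$ is the exact
local minimax variance.

\begin{proof}
It suffices to find, in any subsequence, a further subsequence and a $\kappa$
for which the claim holds. Use the subsequence in Lemma \ref{dense}, and fix a
small $\delta$. Constants below may depend on $\delta$, except those in terms
written $O(\delta n)$.

\medskip\noindent\emph{A random population.}
Put $\ell=\max\{r/\gamma,(n-r)/(1-\gamma)\}+n^{3/4}$ and
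$\nu_k=\ell p_k\mu_k$. The \emph{type} of a stratum is a pair
$t=(\nu,\alpha)$, where $\nu$ is the Poisson intensity of its features. Define
\[
\tau_h(t)=\int\{g(u,\theta+hb,\alpha)-q\}\,\nu(du),\qquad\tau=\tau_0 .
\]
Let $\Pi$ put unit mass at each type $(\nu_k,\alpha_k)$. Let $\Gamma_j$ put
mass $\exp\{-\int(1-a_j)\,d\nu_k\}$ at each type $(a_j\nu_k,\alpha^{(j)})$.

With $h_0=(\delta n)^{-1/2}$, draw $h\in[-h_0,h_0]$ from the density
$\eta(h)=h_0^{-1}\cos^2\{\pi h/(2h_0)\}$. Its Fisher information is
$\pi^2\delta n$. Given $h$, let the shared parameter be $\theta+hb$, and draw
the strata from a Poisson process of types with the nonnegative intensity
\[
\Pi_h=e^{-h\tau}\Bigl\{\Pi+\sum_j(h_0|c_j|+hc_j)\Gamma_j\Bigr\}.
\]
Give the strata independent uniform names. Dividing their feature intensities
by the total mass $\ell'$ gives a law $P'$ in the model. Put
\[
Z=\sum_t\tau_h(t)=\ell'(q'-q).
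\]
Every type has feature mass $O(1)$. Hence $\ell'=\ell+O_p(\sqrt n)$. Also,
given $h$, the variable $Z$ is a Poisson sum of bounded terms, with mean
$O(\sqrt n)$ and variance $O(n)$. Thus $EZ^4=O(n^2)$.

We claim that $P'\in\mathcal N(\epsilon)$ with probability tending to 1. By
compactness, divide the possible laws of $(U,Y)$ in the original strata into
finitely many sets of diameter at most $\epsilon/C$. Group those strata by
this division and by intervals of length $\epsilon/C$ for $\log(\ell p_k)$.
Suppose group $i$ has $n_i>0$ strata, the largest having mass $\lambda_i$. The
number of strata drawn from this group through $\Pi$ is Poisson with mean
$n_i(1+o(1))$.

Match drawn strata to original strata within groups as far as possible. The
expected unmatched mass, including that from the $\Gamma_j$, is at most
\[
\sum_i\lambda_i\sqrt{n_i}+o(n)
\le\Bigl(\sum_i\lambda_i\Bigr)^{1/2}\Bigl(\sum_i\lambda_in_i\Bigr)^{1/2}+o(n)
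=o(n),
\]
since $\sum_i\lambda_i$ is bounded by finitely many geometric series. Matched
strata contribute at most $\epsilon/2$ to the distance if $C$ is large. The
other two requirements of $\mathcal N(\epsilon)$ follow from $h_0\to0$ and
$\ell'/n\to1$. This proves the claim.

\medskip\noindent\emph{A bound for estimating $Z$.}
Let each stratum generate its record $D$. Given $h$, the pairs $(t,D)$ form a
Poisson process, with intensity $J_h$ say. The data are the nonempty records,
whose intensity we call $I_h$. For nonempty $D$, define
\[
\xi_h(D)=\frac\partial{\partial h}\log I_h(D)+E_h[\tau(t)\mid D],
\]
and let
\[
\Xi=\sum_{(t,D)}\{\xi_h(D)-\tau(t)\}-\int(\xi_h-\tau)\,dJ_h
+\frac{\eta'(h)}{\eta(h)} .
\]
The sum includes strata with empty records. Given $h$ and the data, the first
two terms have as their conditional mean the score of the data for $h$. Since
$\eta$ vanishes at $\pm h_0$, integration by parts gives $E[\tilde Z\Xi]=0$
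for every bounded, possibly randomized, statistic $\tilde Z$. Therefore
\begin{equation}
\label{vt}
E(\tilde Z-Z)^2\ge-2E[Z\Xi]-E\Xi^2 .
\end{equation}

We have $E_hZ=\int(\phi_0-qs)\,dI_h$, whose derivative in $h$ is
$\int(\phi_0-qs)(\xi_h-\tau)\,dJ_h$. The covariance formula for Poisson sums
and another integration by parts now give
\begin{align}
-E[Z\Xi]&=E\int(\phi_0-qs-\tau_h)(\xi_h-\tau)\,dJ_h,\label{one}\\
E\Xi^2&=E\int(\xi_h-\tau)^2\,dJ_h+\pi^2\delta n.\label{two}
\end{align}

To evaluate $\xi_h$, note that the derivative of the factor $e^{-h\tau}$
cancels $E_h[\tau|D]$. Next, a stratum of intensity $\nu$ and mass $|\nu|$
produces lists of length $s$ according to the measure
$e^{-|\nu|}\nu^{\otimes s}/s!$. So the intensity of feature lists under
$\Gamma_j$ is $\prod_ia_j(u_i)$ times that under $\Pi$. Using (A3) for the
denominator, we obtain, uniformly in $h$,
\[
|\xi_h-\tilde\chi-b^T\dot m/m|\le o(1)\,C^s .
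\]
By Lemma \ref{dense}, $\xi_h$ is within $\delta+o(1)$ of $\psi-qs$ in
$L^2(M)$.

In (\ref{one}) and (\ref{two}), replacing $\tau_h$ by $\tau$, and $J_h$ by the
intensity for the original strata, costs $o(n)$, by the tail bound in Lemma
\ref{cont}(a). Replacing $\xi_h$ by $\psi-qs$ then costs $O(\delta n)$, by the
Cauchy--Schwarz inequality. The two integrals become
\[
\sum_k\Cov\{\phi_0(D_k)-qS_k,\ \psi(D_k)-qS_k\}
\quad\text{and}\quad\sum_k\Var\{\psi(D_k)-qS_k\}.
\]
Both equal $n^2V+o(n)$, by Lemma \ref{alg} with $\rho=\phi_0$. Thus
(\ref{vt}) yields
\begin{equation}
\label{bayes}
E(\tilde Z-Z)^2\ge n^2V-O(\delta n)-o(n).
\end{equation}

\medskip\noindent\emph{Return to fixed sample sizes.}
With probability tending to 1, the records contain at least $r$ labeled and
$n-r$ unlabeled items. Select that many at random. Given $P'$, they form a
sample of the original kind. Compute $\tilde q$ from it, and let $\tilde Z$ be
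$n(\tilde q-q)$ truncated to $[-x\sqrt n,x\sqrt n]$. If there are too few
items, let $\tilde Z=0$.

The event $|Z|>x\sqrt n/2$ contributes at most $36EZ^4/(x^2n)$ to the left
side of (\ref{bayes}). This is at most $\delta n$ for a large constant $x$.
Off that event the squared error is $O(n)$, so events of vanishing probability
contribute $o(n)$. In the remaining case we may assume that
$P'\in\mathcal N(\epsilon)$ and $\ell'/n=1+o(1)$, and then
\[
|\tilde Z-Z|\le\min\{n|\tilde q-q'|,\,2x\sqrt n\}+o(\sqrt n).
\]
Taking $\delta$ small and $\kappa=4x^2$ finishes the proof.
\end{proof}

In the logistic model (\ref{logit}), formula (\ref{old}) applied to the full
parameter $(\theta,\alpha_1,\alpha_2,\dots)$ is asymptotically $\sigma_0^2/n$,
where $\sigma_0^2=\Var(g)+E[g(1-g)]/\gamma$. We can now say by how much it is
too small. Let $\rho_k^*$ denote (\ref{ppi}) with the true probabilities
$\tilde g_i=g(u_i,\theta,\alpha_k)$.

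\begin{corollary}
In model (\ref{logit}),
\[
nV-\sigma_0^2=\frac1n\sum_kE\{\psi(D_k)-\rho_k^*(D_k)\}^2
\ge\Bigl\langle(1-\gamma)^s\Var_{k\sim\omega(\cdot|u)}
\sum_ig(u_i,\theta,\alpha_k)\Bigr\rangle .
\]
\end{corollary}

\begin{proof}
Differentiating (\ref{rule}) in $\alpha$ shows that every rule $\rho$ has
conditional covariance $\sum_ig_i(1-g_i)/\gamma$ with $\rho_k^*$. Hence, in
stratum $k$,
\begin{equation}
\label{pyth}
\Var(\rho|u)=\frac1\gamma\sum_ig_i(1-g_i)+E[(\rho-\rho_k^*)^2|u].
\end{equation}
This gives the equality. For the inequality, keep only the pattern with no
labels. There $\rho_k^*=\sum_ig_i$, while $\psi$ depends on $u$ alone.
\end{proof}

\section{Purely Discrete Features}
\label{discrete}

Now let $X=K$ and $g=\alpha_k\in[0,1]$. Matloff's treatment of this case
requires a labeled observation at every feature value. We place no restriction
on the $p_k$ or the $\alpha_k$, and we drop the size restriction from
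$\mathcal N(\epsilon)$. Formula (\ref{new}) reads $nV=\Var(g)+v$, where $v$ is
the smallest average conditional variance of a rule.

Keep the Poisson sample and the two halves, and let
$s_n=\lfloor\log\log n\rfloor$. For a stratum of size $s\le s_n$, use the rule
in (\ref{formulas}) with weights $\hat M(o)+n^{-1/4}$, where $\hat M(o)$ is
$2/n$ times the count of pattern $o$ in the other half. For $s>s_n$, use the
rule
\[
\bar\rho=\frac{s}{1-(1-\gamma)^s}\cdot\frac TL .
\]
Let $\hat q$ be the sum of these values over strata, divided by $N$.

\begin{theorem}
\label{disc}
For every sequence of discrete distributions, the conclusion of Theorem
\ref{minimax} holds. If $\liminf nV>0$, then also
$(\hat q-q')/\sqrt V\to N(0,1)$ under $P$ and every nearby sequence.
\end{theorem}

\begin{proof}
For weights $w\ge0$ on patterns of length $s$, let $Q_s(w)$ be the minimum of
$\sum_ow(o)\rho(o)^2$ over rules. As an infimum of linear functions, $Q_s$ is
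upper semicontinuous. It is also lower semicontinuous, since $w_j\to w$
implies $w_j\ge(1-\delta)w$ eventually. So it is uniformly continuous on
bounded sets.

Identity (\ref{pyth}) holds here for all $\alpha_k\in[0,1]$. Consequently
$nV=\sigma_0^2+\sum_s\Delta_s$, where
\[
\Delta_s=Q_s(M)-\frac1n\sum_kE[(\rho_k^*)^2;S_k=s]\ \ge\ 0 .
\]
Apart from terms exponentially small in mean square,
$\bar\rho-\rho_k^*=(T-L\alpha_k)(s/L-1/\gamma)$ on $L>0$. Binomial moment
bounds give $E[(\bar\rho-\rho_k^*)^2|S_k=s]\le C$. Since
$\sum_kP(S_k>j)\le n/j$,
\begin{equation}
\label{tail}
\sum_{s>j}\Delta_s\le\frac1n\sum_kE[(\bar\rho-\rho_k^*)^2;S_k>j]\le\frac Cj .
\end{equation}
It follows that $nV$ is continuous in $P$, in total variation, and in the
relative Poisson mean $\ell/n$, uniformly in $P$ and $n$. So it suffices to
prove the normal limit under $P$, and in doing so we may compute $M$ with mean
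$\ell$.

\medskip\noindent\emph{The normal limit.}
By Chebyshev's inequality, with probability tending to 1 we have
$|\hat M-M|\le n^{-1/4}$ on all patterns with $s\le s_n$. The fitted rule
$\hat\rho$ then satisfies $\sum_oM(o)\hat\rho(o)^2\le Q_s(M+2n^{-1/4})$. So
does the nonrandom rule $\tilde\rho$ with weights $M+n^{-1/4}$. Moreover,
\[
\sum_{s\le s_n}\{Q_s(M+2n^{-1/4})-Q_s(M)\}\to0 .
\]
Indeed, the terms with $s\le j$ vanish by continuity. The others add to at
most $C/j+o(1)$, by (\ref{tail}) and comparison with $\bar\rho$.

By the Pythagorean identity, both rules are therefore within $o_p(1)$ of an
optimal rule in $L^2(M)$, on sizes up to $s_n$. Their difference is null, so
conditioning on the other half lets us replace $\hat\rho$ by $\tilde\rho$.
With (\ref{tail}), this gives
\[
N(\hat q-q)=\sum_k(\rho_k^*-qS_k+\zeta_k)+o_p(\sqrt n),\qquad
\zeta_k=(\tilde\rho-\rho_k^*)1\{S_k\le s_n\}.
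\]
The sum has mean zero and variance $n^2V+o(n)$. Comparison with $\phi_0$ shows
that $|\zeta_k|\le Cs_nn^{1/8}$.

In strata with $np_k>\sqrt n$ the $\zeta_k$ are negligible, since
$P(S_k\le s_n)\le e^{-\sqrt n/C}$. For these strata, split the compound
Poisson variable $\rho_k^*-qS_k$ into independent pieces with Poisson means at
most $\sqrt n$. The fourth central moments of all the terms now add to
$n^{3/2+o(1)}$, and Lyapunov's theorem applies.

\medskip\noindent\emph{The lower bound.}
Call a stratum small if $np_k\le\Lambda$. There are at most $n/\Lambda$ other
strata. By continuity and (\ref{tail}), computing $\sum_s\Delta_s$ from the
small strata alone changes it arbitrarily little, uniformly in $P$, once
$\Lambda$ is large. Fix such a $\Lambda$.

Group the small strata by $\lfloor\log p_k\rfloor$. In a fraction $\delta$ of
each group, rounded up, reset $\alpha_k$ to $1/2$. This moves $P$ by at most
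$C(\delta+\Lambda/n)$, and it makes the small strata satisfy (A3). By
continuity of $nV$, we may assume that this has been done.

Apply the construction in Theorem \ref{minimax} to the small strata, with $q$
the overall prior. Let each large stratum keep its name. Multiply its
intensity by $1+h(\alpha_k-q)$ and its class odds by $e^{h/\gamma}$, and add
the resulting score for $h$ to $\Xi$. Given $h$, these strata are independent
of the rest, and their contribution to $Z$ is nonrandom. The derivative of
that contribution and the variance of their score both equal
\[
n\sum_{k\text{ large}}p_k\{(\alpha_k-q)^2+\alpha_k(1-\alpha_k)/\gamma\}+o(n).
\]
So this amount is added to both (\ref{one}) and (\ref{two}). The leading term
in (\ref{bayes}) becomes $n(\sigma_0^2+\sum_s\Delta_s)$, with the $\Delta_s$
computed from the small strata. The rest of that proof is unchanged.
\end{proof}

For an example, take about $n/\lambda$ equally likely strata. Let the
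empirical distribution of the $\alpha_k$ tend to a beta law with mean $q$ and
variance $q(1-q)/(1+\beta)$. We allow $\beta=0$, which means that the stratum
determines the class. The optimal limiting rule is
\[
\phi=sq+\frac s{d_s}\cdot\frac{T-qL}{L+\beta},\qquad
d_s=E\frac L{L+\beta},\quad L\sim\text{Binomial}(s,\gamma).
\]
It satisfies (\ref{rule}). It is also the posterior mean of
$sq+s(\alpha-q)/d_s$, so it is orthogonal to all null vectors. The same two
facts give $E(\phi-sq)^2=s^2\Var(\alpha)/d_s$. Hence, with $S$
Poisson$(\lambda)$,
\begin{equation}
\label{beta}
nV\to\frac{q(1-q)}{1+\beta}
\Bigl[1+\frac1\lambda E\{S^2(d_S^{-1}-1);\,S>0\}\Bigr].
\end{equation}
This tends to Matloff's value as $\lambda\to\infty$, and to that of the
labeled sample proportion as $\lambda\to0$.

When $\beta=0$, the best prediction for an item copies another label from its
stratum if there is one, and is $q$ otherwise. With these predictions, the
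error of (\ref{ppi}) is $-s(\alpha-q)$ if $L=0$, is
$(1/\gamma-1)(\alpha-q)$ if $L=1$, and is zero otherwise. Table \ref{tab}
compares the resulting variance with (\ref{beta}), in the further limit
$\gamma\to0$ with $x=\gamma\lambda$ labels per stratum.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & general $x$ & $x=1$\\ \hline
labeled sample proportion & $1$ & $1$\\ \hline
rule (\ref{ppi}) with the best predictions & $(1+x)e^{-x}$ & $0.736$\\ \hline
optimal variance $V$ & $x/(e^x-1)$ & $0.582$\\ \hline
best mean squared prediction error, divided by $r$ & $e^{-x}$ & $0.368$\\ \hline
formula (\ref{old}) & $0$ & $0$\\ \hline
\end{tabular}
\end{center}
\caption{Limiting values for $\beta=0$, in units of $q(1-q)/r$}
\label{tab}
\end{table}

So using the best possible predictions in (\ref{ppi}) is not optimal. At
$x=1$ its variance exceeds the optimum by 26 percent. The last two rows, which
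the usual variance formulas would suggest, cannot be attained in the local
minimax sense.

\section{Conclusions and Open Questions}
\label{dsc}

Formula (\ref{new}) extends Matloff's theorem to models in which the number of
parameters is of the order of the sample size or larger. It is attained
without consistent estimation of the stratum effects, it can be estimated for
use in confidence intervals, and its constant cannot be improved.

The results have limits. We assumed that $r/n$ has a positive limit. Outside
the discrete case we also assumed bounded expected stratum sizes, and it would
be useful to treat a shared parameter together with strata of all sizes.
Models with two crossed factors do not split into independent records, and
will need other methods. Finally, our results are asymptotic. The histogram
$\hat m$ was chosen for ease of proof, and we have not studied its
finite-sample performance.

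\begin{thebibliography}{99}

\bibitem{andersen} E. B. Andersen. Asymptotic properties of conditional
maximum-likelihood estimators. \emph{J. Roy. Statist. Soc. B} 32, 1970.

\bibitem{ppi} A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic.
Prediction-powered inference. \emph{Science} 382, 2023.

\bibitem{barankin} E. W. Barankin. Locally best unbiased estimates.
\emph{Ann. Math. Statist.} 20, 1949.

\bibitem{bk} P. Bickel and C. Klaassen. Empirical Bayes estimation in
functional and structural models, and uniformly adaptive estimation of
location. \emph{Adv. Appl. Math.} 7, 1986.

\bibitem{bonhomme} S. Bonhomme. Functional differencing. \emph{Econometrica}
80, 2012.

\bibitem{chang} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth
functional estimation in Banach spaces. arXiv:2604.01470, 2026.

\bibitem{gill} R. Gill and B. Levit. Applications of the van Trees inequality:
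a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{jiang} K. Jiang, R. Mukherjee, S. Sen and P. Sur. A new central limit
theorem for the augmented IPW estimator: variance inflation, cross-fit
covariance and beyond. \emph{Ann. Statist.} 53, 2025.

\bibitem{kim} I. Kim, L. Wasserman, S. Balakrishnan and M. Neykov.
Semi-supervised U-statistics. arXiv:2402.18921, 2024.

\bibitem{lin} L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright. When is it
worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators.
arXiv:2411.02909, 2024.

\bibitem{matloff} N. Matloff. Improved estimation of class prior probabilities
through unlabeled data. arXiv:1510.01422, 2015.

\bibitem{mou} W. Mou, M. Wainwright and P. Bartlett. Off-policy estimation of
linear functionals: non-asymptotic theory for semi-parametric efficiency.
arXiv:2209.13075, 2022.

\bibitem{robbins} H. Robbins. An empirical Bayes approach to statistics.
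\emph{Proc. Third Berkeley Symp.} 1, 1956.

\bibitem{rr} J. Robins and Y. Ritov. Toward a curse of dimensionality
appropriate (CODA) asymptotic theory for semi-parametric models.
\emph{Statist. Med.} 16, 1997.

\bibitem{rrz} J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression
coefficients when some regressors are not always observed. \emph{J. Amer.
Statist. Assoc.} 89, 1994.

\bibitem{schick} A. Schick. On asymptotically efficient estimation in
semiparametric models. \emph{Ann. Statist.} 14, 1986.

\bibitem{xu} Z. Xu, D. Witten and A. Shojaie. A unified framework for
semiparametrically efficient semi-supervised learning. arXiv:2502.17741, 2025.

\bibitem{zeng} Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal
inference with high-dimensional discrete covariates. Preprint, 2024.

\bibitem{zbc} A. Zhang, L. Brown and T. Cai. Semi-supervised inference:
general theory and estimation of means. \emph{Ann. Statist.} 47, 2019.

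\bibitem{zhang} C.-H. Zhang. Estimation of sums of random variables: examples
and information bounds. \emph{Ann. Statist.} 33, 2005.

\bibitem{zb} Y. Zhang and J. Bradic. High-dimensional semi-supervised
learning: in search of optimal inference of the mean. \emph{Biometrika} 109,
2022.

\bibitem{zc} T. Zrnic and E. Cand\`es. Cross-prediction-powered inference.
\emph{Proc. Natl. Acad. Sci.} 121, 2024.

\end{thebibliography}

\end{document}
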